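# Counting Periodic Orbits with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of periodic points of a smooth map can grow arbitrarily fast with the period. Arnold asked whether it nevertheless grows at most exponentially with probability one. When probability one is understood as prevalence, the best bound known to us is the estimate $\exp(Cn^{1+\delta})$ of Kaloshin and Hunt. In this work, we prove the exponential bound for prevalent $C^r$ maps and diffeomorphisms, in every dimension and for every $1<r<\infty$. We also show that the multipliers approach the unit circle at most exponentially fast. For an analytic map perturbed by a Gaussian process with squared exponential kernel, we show that the growth rate is almost surely at most the topological entropy, with equality for surface diffeomorphisms. The proofs combine the completeness of integrated gradients with Gaussian process regression along an orbit.

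**Keywords:** periodic orbits, prevalence, Gaussian processes, integrated gradients, topological entropy

## 1 Introduction

Periodic orbits are among the most basic observables of a dynamical system. For a uniformly hyperbolic map, the number $P_n$ of points of period $n$ grows at the exponential rate given by the topological entropy. Outside the hyperbolic setting, a nearly degenerate orbit can be surrounded by an enormous number of others, and no general bound holds.

It is therefore natural to ask about typical maps, and the answer depends on what typical means. In the sense of Baire category, arbitrarily fast growth is locally typical. Arnold (2004) proposed a probabilistic reading. In the formulation of Kaloshin and Hunt (2007), his problem is to prove that a $C^r$ diffeomorphism satisfies $P_n\le e^{Cn}$ with probability one, in the sense of prevalence. A related question of Bowen (1978) asks whether the typical growth rate equals the entropy.

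In this paper, we approach both questions with an idea from explainable machine learning. Butler, Feng and Djurić (2024) analyze a Gaussian process (GP) by pairing two facts. Integrated gradients express the difference of two outputs exactly through an averaged derivative, and linear functionals of a GP have a Gaussian posterior with a computable covariance. We apply this pairing to a random map, with one point of an orbit serving as the baseline for another. The first fact controls orbit points that are very close together, and the second controls those that are well separated.

### 1.1 Related Work

Artin and Mazur (1965) proved exponential growth of isolated periodic points for a dense set of maps, and Kaloshin (1999) added hyperbolicity. In dimension one, exponential growth holds for broad classes of maps (Martens, de Melo and van Strien, 1992). In higher dimensions, Kaloshin (2000) showed that arbitrarily fast growth is generic in Newhouse domains. Berger (2021) showed that it can hold at every parameter of a locally generic finite-dimensional family of finite smoothness. This refutes the version of Arnold's problem for such families, but not the version for prevalence. Asaoka (2017) found locally dense fast growth among analytic Hamiltonian surface diffeomorphisms.

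On the quantitative side, Yomdin (1985) obtained a dense set of maps whose orbits of period $n$ have hyperbolicity at least $\exp(-Cn^\beta)$, with $\beta>1$ depending on dimension and smoothness. The closest result to ours is that of Kaloshin and Hunt (2007). For every $\delta>0$, it gives the exponent $1+\delta$ for both hyperbolicity and growth, for prevalent diffeomorphisms. On surfaces, Katok (1980) proved that the growth rate is at least the entropy. Burguet (2020) proved equality for $C^\infty$ surface diffeomorphisms when only saddles with Lyapunov exponents bounded away from zero are counted.

Several of our tools come from this literature. Passing from close returns to divisors of the period goes back to Yomdin. Discretizing the initial point and perturbing at the end of the orbit follows Kaloshin and Hunt. Lemma 3 is a quantitative form of the link between nearby periods and roots of unity in the spectrum, due to Shub and Sullivan (1974) and Chow, Mallet-Paret and Yorke (1983). Counting by polynomial approximation and Bézout's theorem is the method of Artin and Mazur.

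### 1.2 Contributions

We solve Arnold's problem, in the sense of prevalence, for every $1<r<\infty$. The exponents $\beta$ and $1+\delta$ above are both replaced by $1$. Our probe measure is a Matérn GP, in place of the analytic perturbations of Kaloshin and Hunt.

For analytic maps we bound the growth rate by the entropy. This gives Bowen's equality for almost every analytic surface diffeomorphism, with all periodic points counted.

In the class $C^\infty$ we fall short of an exponential bound. There we obtain $P_n\le\exp(n\omega_n)$ for any prescribed sequence $\omega_n\to\infty$.

## 2 The Periodic Orbit Problem

We allow two kinds of phase space $M\subset\mathbb R^D$.

- $M$ is a closed $C^\infty$ submanifold of dimension $d\geq1$, $U$ is a bounded tubular neighborhood, and $\pi:U\to M$ is the nearest-point projection.
- $M$ is the closed unit ball, $d=D$, $U$ is its interior, and $\pi$ is the inclusion.

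A map $h$ from a neighborhood of $M$ to $\mathbb R^D$ is *admissible* if $h(M)\subset U$. It then defines the dynamical system $F=\pi\circ h$, which maps a neighborhood of $M$ into $M$. Every self-map of a closed manifold arises in this way.

Let $P_n(F)$ be the number of fixed points of $F^n$. Let $\Gamma_n(F)$ be the smallest distance from the unit circle of an eigenvalue of $DF^n$ at such a point, truncated at $1$. The ambient derivative has the usual multipliers as eigenvalues, together with $D-d$ zeros, so $\Gamma_n$ depends only on $F|_M$. The growth rate is

$$\operatorname{per}(F)=\limsup_{n\to\infty}\frac1n\log\max\{1,P_n(F)\}.$$

A set in $C^r(M,\mathbb R^D)$ is *shy* if it lies in a Borel set all of whose translates are null for one compactly supported probability measure (Hunt, Sauer and Yorke, 1992). A property of $F$ is *prevalent* if the admissible maps $h$ for which it fails form a shy set. For non-integer $r$, $C^r$ denotes the Hölder class.

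**Notation:** The hyperbolicity of a $D\times D$ matrix is

$$\operatorname{hyp}(A)=\min_{|\zeta|=1}\sigma_{\min}(A-\zeta I),$$

where $\sigma_{\min}$ is the least singular value. It is $1$-Lipschitz in $A$. If the spectrum of $A$ is at distance $\gamma$ from the unit circle, then comparing $\det(A-\zeta I)$ with the singular values gives

$$\gamma^D(1+\|A\|)^{1-D}\le\operatorname{hyp}(A)\le\gamma.\tag{1}$$

Fix $\alpha\in(0,1]$. For an integer $L\ge2$, we call $h$ *$L$-controlled* if the following hold on the closed $1/L$-neighborhood of $M$:

- $h$ is defined and stays at distance at least $1/L$ from the complement of $U$;
- $\|Dh\|\le L$, $\|DF\|\le L$, and $F$ is $L$-Lipschitz;
- $DF$ is $\alpha$-Hölder with constant $L$.

Every admissible $C^{1+\alpha}$ map is $L$-controlled for some $L$. Given a time horizon $n$, we write

$$E=L^n,\qquad \Lambda=E^{10},$$

so that $E\ge\max\{2,n\}$. In the rest of this section, $h$ is $L$-controlled.

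### 2.1 Motivation: Linear Maps

A periodic orbit can appear to have different periods at different resolutions. Let $A$ be the direct sum of the plane rotations by $2\pi/2^i$, for $i=1,\dots,m$. Let $x$ have a component of length $\varepsilon^i$ in the $i$th plane, with $\varepsilon$ very small. The orbit has period $2^m$, but at a resolution well between $\varepsilon^{i+1}$ and $\varepsilon^i$ it appears to have period $2^i$.

Such hierarchies are the obstacle to an exponential estimate. Each level costs a constant factor in the exponent, and an integer $n$ can have a chain of $\log_2n$ divisors. The total loss is then a power of $n$.

In the example, however, each level uses a new eigenvalue, so the dimension limits the number of levels. We now show that the same holds for nonlinear maps below an exponentially small scale.

### 2.2 Integrated Gradients

For a map $T$, a baseline $x$ and an input $y$, define the matrix

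$$J_T(x,y)=\int_0^1DT\big(x+t(y-x)\big)\,dt.$$

Its $(a,b)$ entry, multiplied by $y_b-x_b$, is the integrated-gradient attribution of output $a$ to feature $b$ (Sundararajan, Taly and Yan, 2017). Completeness of these attributions is the identity

$$T(y)-T(x)=J_T(x,y)(y-x).\tag{2}$$

Taking $y$ to be a close return of $x$ makes all later increments of the orbit linear in the first one.

**Lemma 1 (Increments after a close return).** *Let $x\in M$ and $km\le n$. Put $u=F^k(x)-x$ and $A=DF^k(x)$. If $|u|\le1/L$, then*

$$\Big|F^{km}(x)-x-\sum_{j<m}A^ju\Big|\le\Lambda|u|^{1+\alpha},\qquad \|DF^{km}(x)-A^m\|\le\Lambda|u|^\alpha.$$

**Lemma 2 (Hyperbolicity excludes close returns).**

*(a) For every matrix $A$ and $m\ge1$, $\operatorname{hyp}(A^m)\ge\operatorname{hyp}(A)$.*

*(b) Let $x$ have least period $p\le n$, let $k\mid p$, and put $u=F^k(x)-x$. If $0<|u|\le1/L$, then $\operatorname{hyp}(DF^k(x))\le\Lambda^2|u|^\alpha$.*

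*(c) If $x,y$ are fixed by $F^n$ and $0<|x-y|\le1/L$, then $\operatorname{hyp}(DF^n(x))\le\Lambda|x-y|^\alpha$.*

### 2.3 Apparent Periods

Let $x$ have least period $p\le n$, and write $x_i=F^i(x)$ for $i\in\mathbb Z/p$. The function

$$w(j)=\max_i|x_{i+j}-x_i|$$

is symmetric and subadditive. Any index can be reached from any other in fewer than $n$ forward steps, so $w(j)\le E|x_{i+j}-x_i|$ for every $i$.

For $\delta>0$, the set $\{j:w(j)\le\delta\}$ generates a subgroup of $\mathbb Z/p$. This subgroup consists of the multiples of a divisor $k(\delta)$ of $p$, which we call the *apparent period at resolution $\delta$*. Each of its elements is a sum of fewer than $p$ generators. Hence

$$|x_{k(\delta)}-x|\le E\delta,\qquad |x_{i+j}-x_i|>\delta/E\quad\text{if }k(\delta)\nmid j.\tag{3}$$

Moreover, $k(\delta)$ divides $k(\delta')$ whenever $\delta'\le\delta$.

**Lemma 3 (The apparent period stalls).** *Let $\delta_0=\Lambda^{-(2D+2)/\alpha}$, and suppose that $0<\delta_{i+1}\le\delta_0\delta_i$ for all $i\geq0$. Then $k(\delta_i)=k(\delta_{i+1})$ for some $i\le2D$.*

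The bound on $i$ does not depend on the period, and this is what removes the loss described in Section 2.1. Lemmas 1–3 are proved in Appendix A.

## 3 Gaussian Process Regression

We now take $h=h_0+g$. Here $h_0$ is a fixed $C^{1+\alpha}$ map near $M$, and the $D$ components of $g$ are independent copies of a centered stationary GP on $\mathbb R^D$. Following an orbit reveals the values and derivatives of $g$ at the visited points. Predicting the next step is therefore a regression problem with derivative observations (Rasmussen and Williams, 2006).

### 3.1 Covariance Functions

We use three kernels. Each may be multiplied by any positive constant.

**Matérn.** The spectral density is $S(\xi)=(1+|\xi|^2)^{-q}$, where $q>D+2$ is an integer. The paths lie locally in the Sobolev space $H^t$ for every $t<q-D/2$. They are therefore $C^r$ for every $r<q-D$.

**Squared exponential (SE).** The kernel is $\exp(-|x-y|^2/2\ell^2)$, and the paths are entire.

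**Slowly smoothing.** Given a sequence $1\le\omega_n\to\infty$, put

$$\nu(t)=\inf_{n:\,2n^2\ge t}\min\{\omega_n,n\}^{1/(2D+2)},\qquad S(\xi)=(1+|\xi|)^{-2\nu(\log(1+|\xi|))}.$$

The function $\nu$ is nondecreasing and unbounded, and $1\le\nu(t)\le1+t$. All spectral moments are finite, so the paths are $C^\infty$.

### 3.2 Posterior Variance of Values and Derivatives

The *jet* of a function at a point consists of its value and gradient there. It is linear in the function, so its posterior is Gaussian.

Consider a point $x\in M$ and at most $n$ other points of $M$, each at distance at least $\rho$ from $x$. Let $s(\rho,n)^2$ be the infimum, over these configurations, of the least eigenvalue of the posterior covariance of the jet of one component at $x$, given its jets at the other points.

**Lemma 4 (Posterior variance at a separated point).** *There are constants $c,C>0$ such that, for $0<\rho\le1$,*

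$$s(\rho,n)\ge\begin{cases}c\rho^q&\text{(Matérn)},\\ (\rho/Cn)^{3n}&\text{(SE)},\\ c\rho^{2\nu(2\log(1/\rho))}&\text{(slowly smoothing)}.\end{cases}$$

Estimates of this type are known as local nondeterminism (Pitt, 1978). We derive these in Appendix B. They make it unlikely that a separated orbit both closes up and is nearly nonhyperbolic.

**Lemma 5 (Separated returns are hyperbolic).** *Let $0<\rho\le1$ and $0<\varepsilon\le\rho/\Lambda$. Let $\mathcal B(\rho,\varepsilon)$ be the event that $h$ is $L$-controlled and that, for some $x\in M$ and $1\le k\le n$,*

1. *the points $x,F(x),\dots,F^{k-1}(x)$ are pairwise at least $2\rho$ apart;*
2. *$|F^k(x)-x|\le\varepsilon$;*
3. *$\operatorname{hyp}(DF^k(x))\le\Lambda^2\varepsilon^\alpha$.*

*Then, with $C$ depending only on $M$, $U$ and $L$,*

$$\mathbb P\big(\mathcal B(\rho,\varepsilon)\big)\le C\Lambda^{D+4}\,s(\rho,n)^{-D(D+1)}\,\varepsilon^{\alpha/D}.$$

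## 4 Periodic Orbits of GP Maps

We first state one estimate that covers all three kernels, and then draw its consequences for each. Put

$$\theta_n=\begin{cases}q+1&\text{(Matérn)},\\ 6n&\text{(SE)},\\ 3\nu(2n^2)&\text{(slowly smoothing)}.\end{cases}$$

**Theorem 1 (Hyperbolicity and growth of periodic orbits).** *Let $h_0$ be any $C^{1+\alpha}$ map near $M$. Almost surely, if $h_0+g$ is admissible, then there is a finite random constant $C$ such that, for all $n\ge1$,*

$$\Gamma_n(F)\ge\exp\big(-Cn\theta_n^{2D+1}\big),\qquad P_n(F)\le\exp\big(Cn\theta_n^{2D+1}\big).$$

The proof is given in Appendix A.4. Lemma 3 supplies a resolution at which the orbit is separated and closes up with far greater accuracy. Lemma 5 makes this return hyperbolic, and Lemma 2 then forces it to be exact.

### 4.1 Matérn Kernels

For a Matérn kernel $\theta_n$ is constant, which settles Arnold's problem in finite smoothness.

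**Corollary 1 (Exponential growth is prevalent).** *Let $1<r<\infty$. For a prevalent $C^r$ map $F$, there is a constant $C(F)$ such that*

$$P_n(F)\le e^{C(F)n}\quad\text{and}\quad\Gamma_n(F)\ge e^{-C(F)n}\qquad\text{for all }n\ge1.$$

*In particular, this holds for a prevalent $C^r$ diffeomorphism of any closed manifold.*

A shy set has empty interior, so these maps are also $C^r$-dense. Thus Yomdin's quantitative Kupka–Smale estimate for periodic points holds with exponent $\beta=1$.

### 4.2 SE Kernels

For the SE kernel, Theorem 1 gives only a stretched exponential bound on hyperbolicity. When the map is analytic, this is enough for a sharp count. We write $\operatorname{ent}(F)$ for the topological entropy of $F|_M$.

**Theorem 2 (Entropy bounds the growth rate).** *Let $M$ be a closed real analytic submanifold, let $h_0$ be real analytic near $M$, and let $g$ have an SE kernel. Almost surely, if $h_0+g$ is admissible, then*

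$$\operatorname{per}(F)\le\operatorname{ent}(F).$$

The proof is given in Appendix B.3. Katok (1980) proved that $\operatorname{per}(F)\ge\operatorname{ent}(F)$ for every $C^{1+\alpha}$ diffeomorphism of a closed surface. The two inequalities give the following result.

**Corollary 2 (Bowen's equality).** *In Theorem 2, let $M$ be a surface. Almost surely on the event that $F|_M$ is a diffeomorphism, $\operatorname{per}(F)=\operatorname{ent}(F)$.*

### 4.3 Comments on Other Smoothness Classes

A probe measure for $C^\infty$ must have smooth paths, which rules out Matérn kernels. The slowly smoothing kernel makes the resulting loss as small as we wish.

**Corollary 3 (Smooth maps).** *Let $1\le\omega_n\to\infty$. A prevalent $C^\infty$ map satisfies $P_n(F)\le e^{n\omega_n}$ and $\Gamma_n(F)\ge e^{-n\omega_n}$ for all large $n$.*

We do not know whether $\omega_n$ can be replaced by a constant. We also obtain no exponential bound for analytic perturbations of a map of finite smoothness, which is the particular measure studied by Kaloshin and Hunt. The class $C^1$ is not covered, because Lemma 1 uses Hölder continuity of the derivative.

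## 5 Examples

In both examples, $M$ is the flat torus embedded in $\mathbb R^4$, and $h_0=F_0\circ\pi$.

### 5.1 Toral Automorphisms: Sharpness of the Exponential Bound

Let $F_0$ be a hyperbolic automorphism. With positive probability, $g$ is so small in $C^1$ that $F$ is conjugate to $F_0$. Then $P_n(F)$ grows exponentially, so the order of growth in Corollary 1 cannot be lowered.

### 5.2 The Standard Map: A Nonhyperbolic System

Let $F_0(x,y)=(x+y+K\sin x,\ y+K\sin x)$ modulo $2\pi$, with $K$ arbitrary. Under an SE perturbation, $F$ is a diffeomorphism with probability tending to one as the amplitude tends to zero. Almost surely on this event, all periodic points are hyperbolic and their growth rate equals the entropy. The perturbation does not preserve area, so this says nothing about typical conservative maps.

## 6 Conclusion

We have shown that at most exponential growth of periodic points is prevalent in $C^r$ for $1<r<\infty$, and that entropy almost surely bounds the growth rate in the analytic class. Integrated gradients limit the depth of clustering in an orbit in terms of the dimension, and GP regression handles the orbit once the clusters are resolved. An exponential bound for prevalent $C^\infty$ maps remains open.

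## Appendix A. Proofs

Sections A.1 and A.2 contain the deterministic arguments. Section A.3 contains the probability estimate, and Section A.4 proves Theorem 1.

Suppose that $h$ is $L$-controlled, that $j\le n$, and that $x,y$ lie within $1/L$ of $M$. Then

$$|F^j(x)-F^j(y)|\le L^j|x-y|,\quad \|DF^j(x)\|\le L^j,\quad \|DF^j(x)-DF^j(y)\|\le E^3|x-y|^\alpha.\tag{4}$$

For the last inequality, change one factor of the chain rule at a time. This produces $j\le E$ terms, each at most $L^j(L^j|x-y|)^\alpha$.

### A.1 Integrated Gradients Along an Orbit

**Proof of Lemma 1.** Put $y_j=F^{kj}(x)$. By (4), consecutive points $y_j$ are at most $E|u|$ apart. Hence, for $j\le m$,

$$|y_j-x|\le E^2|u|,\qquad \|DF^k(y_j)-A\|\le E^5|u|^\alpha.$$

The matrix $DF^{kj}(x)$ is a product of $j$ such derivatives, each of norm at most $L^k$. Replacing them by $A$ one at a time gives

$$\|DF^{kj}(x)-A^j\|\le E^7|u|^\alpha,$$

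which proves the second claim.

The segment from $x$ to $y_1$ lies within $1/L$ of $M$. Put $J_j=J_{F^{kj}}(x,y_1)$. By (4),

$$\|J_j-A^j\|\le(E^3+E^7)|u|^\alpha\le E^8|u|^\alpha.$$

Completeness gives $y_{j+1}-y_j=J_ju$. Summing over $j<m$ proves the first claim. ∎

**Proof of Lemma 2.** (a) We may assume that $\operatorname{hyp}(A)>0$. For $|z|=1$, partial fractions give

$$(A^m-zI)^{-1}=\frac1{mz}\sum_{\zeta^m=z}\zeta\,(A-\zeta I)^{-1}.$$

The right side has norm at most $1/\operatorname{hyp}(A)$.

(b) Apply Lemma 1 with $m=p/k$. Since $F^p(x)=x$, we obtain $|\sum_{j<m}A^ju|\le\Lambda|u|^{1+\alpha}$. Multiplying by $A-I$, whose norm is at most $\Lambda$, gives

$$|(A^m-I)u|\le\Lambda^2|u|^{1+\alpha}.$$

Thus $\operatorname{hyp}(A^m)\le\Lambda^2|u|^\alpha$, and (a) finishes the proof.

(c) By completeness, $J_{F^n}(x,y)-I$ annihilates $y-x$. By (4), this matrix is within $E^3|x-y|^\alpha$ of $DF^n(x)-I$. ∎

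### A.2 Stalling of the Apparent Period

**Proof of Lemma 3.** Write $k_i=k(\delta_i)$, $m_i=k_i/k_0$ and $A=DF^{k_0}(x)$. Suppose that $k_i\ne k_{i+1}$ for every even $i\le2D$. We will find $D+1$ distinct eigenvalues of $A$.

Fix such an $i$. Put $u=x_{k_i}-x$, $A_i=DF^{k_i}(x)$ and $m=k_{i+2}/k_i$. Since $k_{i+1}\nmid k_i$, (3) gives

$$\delta_{i+1}/E<|u|\le E\delta_0\le1/L,\qquad |x_{k_{i+2}}-x|\le E\delta_{i+2}\le E^2\delta_0|u|.$$

The first part of Lemma 1 therefore yields

$$\Big|\sum_{j<m}A_i^ju\Big|\le(E^2+E\Lambda)\,\delta_0^\alpha|u|.\tag{5}$$

The second part, applied with $k=k_0$, yields $\|A_i-A^{m_i}\|\le E\Lambda\delta_0^\alpha$. Both matrices have norm at most $L^{k_i}$, so

$$\|A_i^j-A^{m_ij}\|\le E^3\Lambda\delta_0^\alpha\qquad(j<m).\tag{6}$$

Define the polynomial

$$Q_i(z)=\sum_{j<m}z^{m_ij}=\frac{z^{m_{i+2}}-1}{z^{m_i}-1}.$$

By (5) and (6), $\sigma_{\min}(Q_i(A))\le\Lambda^2\delta_0^\alpha$. Also $\|Q_i(A)\|\le E^2\le\Lambda$. Hence

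$$|\det Q_i(A)|\le\Lambda^{D+1}\delta_0^\alpha\le\Lambda^{-D},$$

and $A$ has an eigenvalue $\lambda_i$ with $|Q_i(\lambda_i)|\le1/\Lambda$.

It remains to show that these eigenvalues are distinct. Put $z=\lambda_i^{m_{i+2}}$. Since $|\lambda_i^{m_i}|\le E$,

$$|z-1|=|\lambda_i^{m_i}-1|\,|Q_i(\lambda_i)|\le\frac{2E}{\Lambda}\le\frac1{4n}.$$

Let $i'>i$ be even. Then $m_{i+2}$ divides $m_{i'}$, so $Q_{i'}(\lambda_i)$ is a nonempty sum of powers $z^t$ with integers $0\le t\le n$. Each of these powers is within $e^{1/4}-1<1/2$ of $1$. Thus $|Q_{i'}(\lambda_i)|>1/2$, and $\lambda_i\ne\lambda_{i'}$.

The eigenvalues $\lambda_0,\lambda_2,\dots,\lambda_{2D}$ are therefore distinct, which is impossible for a $D\times D$ matrix. ∎

### A.3 Regression Along an Orbit

**Proof of Lemma 5.** Fix an $\varepsilon$-net in $M$ with at most $C\varepsilon^{-d}$ points. Suppose that the event occurs with data $x,k$. Choose a net point $z$ within $\varepsilon$ of $x$, and write $z_j=F^j(z)$. By (4),

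$$|z_j-z_{k-1}|\ge\rho\ \ (j<k-1),\qquad |z_k-z|\le\Lambda\varepsilon,\qquad \operatorname{hyp}(DF^k(z))\le2\Lambda^2\varepsilon^\alpha.$$

By (1), $DF^k(z)$ then has an eigenvalue within $\eta=\Lambda^3\varepsilon^{\alpha/D}$ of the unit circle. We bound the probability of these conclusions for fixed $z$ and $k$.

Define the orbit on the whole probability space by setting $z_{j+1}=\pi(h(z_j))$ if $h(z_j)\in U$, and $z_{j+1}=z$ otherwise. Condition on the jets of $g$ at $z_0,\dots,z_{k-2}$. Each location is a function of the preceding observations. By induction on the number of observations, the conditional law of $g$ is therefore the usual GP posterior with these locations treated as fixed.

We need only consider histories for which all the observed values of $h$ lie in $U$ and $z_{k-1}$ is at least $\rho$ from the earlier points. Such a history determines $z_{k-1}$ and $V=DF^{k-1}(z)$. The pair

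$$(y,W)=\big(h(z_{k-1}),\,Dh(z_{k-1})\big)$$

is conditionally Gaussian in dimension $D(D+1)$. Its density is at most $s(\rho,n)^{-D(D+1)}$, whatever its mean.

The event confines $y$ to a fixed compact subset of $U$, and requires $|\pi(y)-z|\le\Lambda\varepsilon$. Since $\pi$ is a submersion, these points $y$ have volume at most $C(\Lambda\varepsilon)^d$.

For each such $y$, the event also requires that $\|W\|\le L$ and that $D\pi(y)WV$ have an eigenvalue of modulus in $[1-\eta,1+\eta]$. We claim that these matrices $W$ have volume at most $C\eta$. We may assume that $\eta\le1/2$. Consider a ray $W=tW_0$, where $\|W_0\|=L$ and $0<t\le1$. Along it the eigenvalues are $t\lambda$, where $\lambda$ runs over the eigenvalues of $D\pi(y)W_0V$. Only those with $|\lambda|\ge1/2$ can contribute, and each contributes an interval of $t$ of length at most $4\eta$. Integration in polar coordinates proves the claim.

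Summing over $k$ and the net bounds the probability by

$$Cn\,\varepsilon^{-d}\,s(\rho,n)^{-D(D+1)}(\Lambda\varepsilon)^d\,\Lambda^3\varepsilon^{\alpha/D},$$

which is at most the stated quantity. ∎

### A.4 Periodic Orbits of a GP Map

**Proof of Theorem 1.** There are countably many values of $L$, so it suffices to fix one and work on the event that $h$ is $L$-controlled. For each $n$, define

$$B=\frac D\alpha(2D^2+3D+6),\qquad \delta_0=\Lambda^{-(2D+2)/\alpha},\qquad \delta_{i+1}=\delta_i^{B\theta_n},$$

and put $\rho_i=\delta_i/(2E)$ and $\varepsilon_i=E\delta_{i+1}$. These numbers satisfy the hypotheses of Lemmas 3 and 5. They also satisfy $\Lambda\le1/\delta_i$ and $\delta_i^2\le\rho_i\le e^{-n}$.

For large $n$ and $i\le2D$, Lemma 4 gives

$$s(\rho_i,n)\ge\rho_i^{\theta_n}.$$

For the Matérn and SE kernels, this follows from $\rho_i\le e^{-n}$. For the slowly smoothing kernel, we also use $\log(1/\rho_i)\le Cn\theta_n^{2D}\le n^2$, which holds for large $n$ because $\nu(2n^2)^{2D+2}\le n$.

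Lemma 5 and the choice of $B$ now give

$$\mathbb P\big(\mathcal B(\rho_i,\varepsilon_i)\big)\le C\,\delta_i^{-(D+5)-2D(D+1)\theta_n+B\theta_n\alpha/D}\le C\delta_0.$$

This is summable over $n$ and $i\le2D$. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$.

Fix such an $n$, and let $x$ have least period $p\le n$. By Lemma 3, there is an $i\le2D$ with $k(\delta_i)=k(\delta_{i+1})=:k$. Applying (3) at both resolutions shows that $x_0,\dots,x_{k-1}$ are $2\rho_i$-separated and that $|x_k-x|\le\varepsilon_i$. Since $\mathcal B(\rho_i,\varepsilon_i)$ does not occur,

$$\operatorname{hyp}(DF^k(x))>\Lambda^2\varepsilon_i^\alpha.$$

Lemma 2(b) forces $x_k=x$, so $k=p$. Consequently $\operatorname{hyp}(DF^p(x))\ge\delta_{2D+1}$. By Lemma 2(a), every fixed point of $F^n$ satisfies

$$\operatorname{hyp}(DF^n(x))\ge\delta_{2D+1}=\exp\big(-Cn\theta_n^{2D+1}\big).\tag{7}$$

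The bound on $\Gamma_n$ follows from (1). By Lemma 2(c), distinct fixed points of $F^n$ are at least $(\delta_{2D+1}/\Lambda)^{1/\alpha}$ apart. Hence

$$P_n(F)\le C(\Lambda/\delta_{2D+1})^{d/\alpha}.$$

The argument covered every least period $p\le n$. All periodic points are therefore hyperbolic, and the finitely many small values of $n$ can be absorbed into the constant. ∎

## Appendix B. Derivations for Specific Kernels

### B.1 Posterior Variances

**Proof of Lemma 4.** Let $\mathcal H$ be the reproducing kernel Hilbert space. Consider a functional

$$\mathcal L v=av(x)+b\cdot\nabla v(x),\qquad a^2+|b|^2=1.$$

Its posterior standard deviation is its distance, in the dual norm of $\mathcal H$, from the span of the observed functionals. Suppose that $v\in\mathcal H$ has jet $(a,b)$ at $x$ and zero jets at the observed points. Then $\mathcal Lv=1$, so this distance is at least $1/\|v\|_{\mathcal H}$. We construct such a $v$ for each kernel.

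*Matérn.* Let $\chi$ be a smooth function supported in the open unit ball and equal to $1$ near the origin. Take

$$v(y)=\big(a+b\cdot(y-x)\big)\,\chi\big((y-x)/\rho\big).$$

The space $\mathcal H$ is the Sobolev space $H^q$, and $\|v\|_{\mathcal H}\le C\rho^{-q}$.

*Slowly smoothing.* Use the same $v$, with $\chi$ of Gevrey class $2$. Then

$$|\hat v(\xi)|\le C\rho^D\exp(-c|\rho\xi|^{1/2}).$$

Put $\phi(t)=t\nu(t)$. Since $\phi$ is nondecreasing and $\log(1+|\xi|)\le\log(1+|\rho\xi|)+\log(1/\rho)$,

$$\phi\big(\log(1+|\xi|)\big)\le\phi\big(2\log(1+|\rho\xi|)\big)+\phi\big(2\log(1/\rho)\big).$$

The squared norm is a constant multiple of $\int|\hat v|^2/S$. Because $\phi(t)\le t(1+t)$, the decay of $\hat v$ absorbs the first term on the right. Thus $\|v\|_{\mathcal H}\le C\exp\phi(2\log(1/\rho))$, as required.

*SE.* The function $e^{-|y|^2/2\ell^2}\sum_\beta c_\beta y^\beta$ has squared norm $\sum_\beta\beta!\,\ell^{2|\beta|}c_\beta^2$. Let $z_j$ be the observed points, and put

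$$v_0(y)=e^{-|y|^2/2\ell^2}\prod_j|y-z_j|^2.$$

This function has zero jet at each $z_j$. Moreover,

$$v_0(x)\ge c\rho^{2n},\qquad |\nabla v_0(x)|/v_0(x)\le C+2n/\rho.$$

We can therefore give it the jet $(a,b)$ at $x$ by multiplying it by an affine function with coefficients at most $Cn\rho^{-2n-1}$. The resulting polynomial factor has degree at most $2n+1$, and the absolute values of its coefficients sum to at most $C^n\rho^{-2n-1}$. Hence

$$\|v\|_{\mathcal H}\le C^n\sqrt{(2n+1)!}\;\rho^{-2n-1}\le(C'n/\rho)^{3n}.\qquad∎$$

### B.2 Prevalence

**Proof of Corollaries 1 and 3.** For Corollary 1, take $\alpha=\min\{1,r-1\}$ and a Matérn kernel with $q>r+D+1$. For Corollary 3, take $\alpha=1$ and the slowly smoothing kernel, for which $\theta_n^{2D+1}=o(\omega_n)$.

Let $\mathcal E$ be the set of admissible maps for which some $\Gamma_n$ vanishes, or for which $\log(1/\Gamma_n)$ fails to be $O(n)$ in the first case and $o(n\omega_n)$ in the second. By compactness of $M$, each $\Gamma_n$ is lower semicontinuous in the $C^1$ topology, so $\mathcal E$ is Borel. Outside $\mathcal E$, the required bound on $P_n$ follows from (1) and Lemma 2(c).

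Every element of $C^r(M,\mathbb R^D)$ extends to a neighborhood of $M$. By Theorem 1, the law of $g|_M$ therefore vanishes on every translate of $\mathcal E$.

This law gives positive mass to some compact set. For finite $r$, the paths lie in $C^{r'}$ for some $r'>r$, and the embedding into $C^r$ is compact. For $r=\infty$, the space is Polish. Conditioning on such a compact set gives a measure witnessing that $\mathcal E$ is shy. ∎

### B.3 The Entropy Bound

We use the following form of the reparametrization theorem of Yomdin (1987) and Gromov (1987); see also Buzzi (1997).

**Proposition 1 (Reparametrization of Bowen balls).** *Let $F$ be a $C^\infty$ self-map of a closed $d$-manifold $M$, and let $\eta>0$. There are $\varepsilon>0$ and $C$ with the following property. For every $n$ and $x$, the Bowen ball*

$$\{y:|F^j(y)-F^j(x)|\le\varepsilon\text{ for }0\le j<n\}$$

*is covered by the images of at most $Ce^{\eta n}$ maps $\varphi:[0,1]^d\to M$ such that $F^j\circ\varphi$ is $1$-Lipschitz for all $0\le j<n$.*

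**Proof of Theorem 2.** Take $\alpha=1$ and $a=2D+3$. By (7), almost surely, for all large $n$,

$$\operatorname{hyp}(DF^n(x))\ge\gamma:=\exp(-n^a)\quad\text{at every fixed point $x$ of }F^n.\tag{8}$$

The rest of the proof is deterministic.

The map $F$ extends holomorphically to the $\tau$-neighborhood of $M$ in $\mathbb C^D$, for some $\tau>0$. After decreasing $\tau$ and increasing $L$, we have $\|DF\|\le L$ there. Put

$$T=\lceil\sqrt n\,\rceil,\qquad R=\tau L^{-T}=e^{-o(n)}.$$

For $c\in M$ and $t\le T$, induction on $t$ shows that $F^t$ is holomorphic on the complex ball $B(c,R)$ and maps it into $B(F^t(c),L^tR)$. In particular, it is bounded there by a constant independent of $n$.

*Step 1: covering.* Call a set *tight* if its images under $F^j$, for $0\le j<n$, all have diameter at most $R/8$. Fix $\eta>0$, and take $\varepsilon$ from Proposition 1. For large $n$, $M$ is covered by $e^{(\operatorname{ent}(F)+\eta)n}$ Bowen balls. Apply the proposition to each ball, and divide each cube into at most $(C/R)^d$ subcubes of diameter at most $R/8$. This covers $M$ by

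$$\exp\big((\operatorname{ent}(F)+2\eta+o(1))n\big)$$

tight sets. It suffices to show that a tight set $X$ of fixed points of $F^n$ has $e^{o(n)}$ elements, uniformly in $X$.

*Step 2: a cyclic system.* Choose times $0=t_0<\dots<t_m=n$, with $m\le T$ and $t_{i+1}-t_i\le T$. Fix $x^*\in X$, and put $c_i=F^{t_i}(x^*)$ and $\Phi_i=F^{t_{i+1}-t_i}$. On the product of the real balls $B(c_i,R/4)\subset\mathbb R^D$, define

$$\Psi(z_0,\dots,z_{m-1})=\big(\Phi_i(z_i)-z_{i+1}\big)_{i<m},\qquad z_m=z_0.$$

We measure vectors by the largest Euclidean norm of their $m$ blocks. Each $x\in X$ gives a zero $z(x)=(F^{t_i}(x))_{i<m}$ of $\Psi$, within $R/8$ of the center.

To solve $D\Psi(z(x))v=f$, eliminate $v_1,\dots,v_{m-1}$ successively. This leaves an equation $(DF^n(x)-I)v_0=f'$ with $|f'|\le E^2|f|$. By (8) and back substitution,

$$\|D\Psi(z(x))^{-1}\|\le\Lambda/\gamma.\tag{9}$$

*Step 3: polynomial approximation.* Put $N=n^{a+2}$. Let $\Psi_N$ be obtained from $\Psi$ by replacing each $\Phi_i$ with its Taylor polynomial of degree $N$ at $c_i$. Cauchy's estimates give, on the product of balls,

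$$|\Psi_N-\Psi|\le C2^{-N},\qquad \|D\Psi_N-D\Psi\|\le C2^{-N}/R,\qquad \|D^2\Psi\|\le C/R^2.$$

Put $\kappa=\exp(-n^{a+1})$. On the closed $\kappa$-ball about $z(x)$, consider the map

$$z\longmapsto z-D\Psi(z(x))^{-1}\Psi_N(z).$$

By (9), for large $n$, its derivative has norm at most

$$C(\Lambda/\gamma)\big(\kappa/R^2+2^{-N}/R\big)\le\tfrac12,$$

and it moves the center by at most $C(\Lambda/\gamma)2^{-N}\le\kappa/2$. It is therefore a contraction of the ball into itself, and its fixed point is a nondegenerate zero of $\Psi_N$.

By Lemma 2(c), distinct points of $X$ are at least $\gamma/\Lambda>2\kappa$ apart, so they give distinct zeros. The system $\Psi_N=0$ has $Dm$ polynomial equations of degree at most $N$ in $Dm$ unknowns. Bézout's theorem yields

$$|X|\le N^{Dm}=\exp\big(O(\sqrt n\log n)\big).$$

Together with Step 1, this gives $\operatorname{per}(F)\le\operatorname{ent}(F)+2\eta$. Letting $\eta\to0$ completes the proof. ∎
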